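# Biwhitening Without Assumptions on the Poisson Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biwhitening, introduced by Landa, Zhang, and Kluger, rescales the rows and columns of a count matrix by factors computed from the counts, so that the Marchenko-Pastur (MP) upper edge can serve as a threshold for rank estimation. Its known guarantees require Poisson parameters of comparable size. We prove a guarantee that holds for every nonnegative parameter matrix. It involves only the rank $r$ and a quantity $\hat\kappa$, the largest weight carried by one entry after scaling, which is observable up to logarithmic factors. For an $m\times n$ matrix with $m\asymp n$, the biwhitened noise obeys the MP law, and its largest eigenvalue tends to the MP edge, whenever $\hat\kappa\min\{r,\sqrt n\}=o(n/\log n)$. We show that the edge statement can fail when $\hat\kappa\min\{r,\sqrt n\}=O(n\log n)$. The proof does not require the estimated factors to be close to the true ones. We also give two sufficient conditions on the parameters alone. The first replaces the bounded-ratio hypothesis of the original theorem by a weak bound on the scaled variances. The second allows arbitrary row and column magnitudes and, for bounded rank, reaches the optimal sparsity scale $\log n/n$.

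## 1 Introduction

A standard way to choose the number of principal components of a data matrix is to count the singular values that are too large to be explained by noise. For count data this is difficult, because the noise level of each entry depends on the unknown signal. We study the model

$$Y=X+\mathcal E,\qquad Y_{ij}\sim\operatorname{Poisson}(X_{ij})\ \text{independently},\tag{1}$$

where $X$ is a nonzero, nonnegative $m\times n$ matrix of rank $r$. Throughout, $\gamma_0n\le m\le n$ for a fixed $\gamma_0>0$, and $n$ is sufficiently large in terms of $\gamma_0$. The constants $C,c>0$ may change from line to line and, unless stated otherwise, depend only on $\gamma_0$.

### 1.1 Biwhitening with comparable parameters

Landa, Zhang, and Kluger [1] proposed to find positive vectors $\hat u,\hat v$ satisfying

$$\frac1n\sum_j\hat u_i^2Y_{ij}\hat v_j^2=1\quad(i\in[m]),\qquad\frac1m\sum_i\hat u_i^2Y_{ij}\hat v_j^2=1\quad(j\in[n]),\tag{2}$$

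and to count the singular values of $\hat Y=D(\hat u)YD(\hat v)$ above $\sqrt m+\sqrt n$. Here $D(\cdot)$ denotes a diagonal matrix. The noise in $\hat Y$ is $\hat{\mathcal E}=D(\hat u)\mathcal ED(\hat v)$. Let $\hat\Sigma=n^{-1}\hat{\mathcal E}\hat{\mathcal E}^T$, let $F_{\hat\Sigma}$ be its empirical spectral distribution function, and let $F_\gamma$ be the MP distribution function with ratio $\gamma$ and variance one. The threshold is justified when, as $m/n\to\gamma$,

$$\sup_x|F_{\hat\Sigma}(x)-F_\gamma(x)|\overset p\longrightarrow0\qquad\text{and}\qquad\lambda_1\{\hat\Sigma\}\overset p\longrightarrow(1+\sqrt\gamma)^2.\tag{3}$$

The main result of [1] (Theorems 2 and 5 of the arXiv version) gives (3) under the hypothesis

$$c(\log n)^{1+\epsilon}\le\max_{i,j}X_{ij}\le C\min_{i,j}X_{ij}.\tag{4}$$

Its proof compares $(\hat u,\hat v)$ with the *true factors* $(u,v)$, which solve (2) with $X$ in place of $Y$, using Landa's concentration theorem [2].

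### 1.2 Subsequent work

The closest later result is due to Duan, Lyu, and Powell [3, Theorem 2.11]. They prove concentration of scaling factors for sub-exponential entries, so that $Y$ may contain zeros. For the margins in (2), their bounded-cost assumption again bounds $\max X_{ij}/\min X_{ij}$. For Poisson entries, their probability estimate is informative for means down to roughly $n^{-1/4}$.

The Dyson Equalizer [4] and BRINE [5] handle general noise by estimating the factors from the resolvent. They are different estimators. The former is designed for variance profiles of rank one or with suitable incoherence, and the quantitative theory of the latter assumes uniform upper and lower bounds on the variances. All of these works proceed by showing that the estimated factors approximate the true ones.

### 1.3 Our approach and contributions

For a general $X$, the true factors may be ill-conditioned or may not exist. We therefore show directly that a solution of (2) equalizes the true variances, unless some entry carries too much weight after scaling. It follows that the solution is close to one of $n^{O(\min\{r,\sqrt n\})}$ deterministic scalings, few enough for a union bound. Our results are as follows.

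- A finite-sample bound on $\|\hat{\mathcal E}\|_2$ with the exact leading term, uniform over **all** nonnegative $X$, and the resulting criterion for (3) (Theorems 1 and 2).
- Examples showing that this criterion, including its dependence on the rank, is optimal up to a factor of order $\log^2n$ (Proposition 4).
- Two conditions on $X$ alone, each much weaker than (4), under which (2) is solvable and (3) holds (Theorems 6 and 7).

Several tools are borrowed. We use the norm bound of Latała, van Handel, and Youssef [6], which builds on [7], and Girko's MP theorem [8], as does [1]. We also use Warren's count of sign patterns [9], Maurey's sampling argument [10], a weighted form of the Bilu-Linial passage from discrepancy to operator norm [11], and a version for sets of the familiar leave-one-out method.

Section 2 contains the general results, Section 3 gives the conditions on $X$, and Section 4 discusses limitations. Proofs are in the appendices.

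## 2 Main results

### 2.1 A guarantee for every parameter matrix

For a positive solution $(\hat u,\hat v)$ of (2), define

$$\hat\kappa=\max_{i,j}\hat u_i^2\hat v_j^2\,(1+X_{ij}+\mathcal E_{ij}^2),\qquad r_*=\min\{r,\sqrt n\},\qquad\hat\Delta=\frac{\hat\kappa\,r_*\log n}{n}.\tag{5}$$

The three terms in $\hat\kappa$ are the scaled weight of one count, the scaled variance, and the squared scaled noise. Since $Y_{ij}\le1+X_{ij}+\mathcal E_{ij}^2$, equation (2) forces $\hat\kappa\ge1$.

**Theorem 1 (Variance equalization and the noise edge).** *For every $X$, the following holds with probability at least $1-n^{-10}$. Every positive solution of (2) with $\hat\Delta\le c$ has these two properties.*

*(a) Each row average and each column average of $(\hat u_i^2X_{ij}\hat v_j^2)$ is within $C\hat\Delta^{1/2}$ of $1$.*

*(b) $\|\hat{\mathcal E}\|_2\le(1+C\hat\Delta^{1/3})(\sqrt m+\sqrt n)$.*

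The proof is in Appendix B. The matrix $X$ may have zeros, entries of any magnitudes, and any rank, and the solution of (2) need not be unique.

In asymptotic statements, $X$ depends on $n$ and $m/n\to\gamma\in(0,1]$. A solution of (2) is selected by an arbitrary rule, and we set $\hat\Delta=\infty$ if there is none.

**Theorem 2 (MP law and the largest eigenvalue).** *If $\hat\Delta\overset p\to0$, then (3) holds.*

The proof is in Appendix C. Although $\hat\kappa$ involves $X$, it is controlled by the observable quantity

$$\kappa_{\rm obs}=\max_{i,j}\hat u_i^2\hat v_j^2\,(Y_{ij}+\log n).$$

Indeed, $\kappa_{\rm obs}\le2\hat\kappa\log n$ always, and $\hat\kappa\le C\kappa_{\rm obs}\log n$ with probability at least $1-2n^{-14}$, by (A.2) below. This gives a lower bound on the rank whose hypotheses involve only the data. We write $\sigma_k$ for the $k$th largest singular value.

**Corollary 3 (Rank detection).** *Put $\Delta_k=\kappa_{\rm obs}\min\{k,\sqrt n\}\log^2n/n$. For every $X$, with probability at least $1-2n^{-10}$, for every positive solution of (2) and every $1\le k<m$,*

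$$\Delta_k\le c\ \ \text{and}\ \ \sigma_{k+1}\{\hat Y\}>(1+C\Delta_k^{1/3})(\sqrt m+\sqrt n)\quad\Longrightarrow\quad r>k.$$

*Proof.* If $r\le k$, then $\hat\Delta\le C\Delta_k$, and Weyl's inequality gives $\sigma_{k+1}\{\hat Y\}\le\|\hat{\mathcal E}\|_2$. Apply Theorem 1(b). ∎

### 2.2 Sharpness of the condition

For deterministic factors that equalize the variances, the rank plays no role (Lemma 9). One might therefore suspect that the factor $r_*$ in (5) is an artifact of the proof. The next result shows that it is needed.

**Proposition 4 (Failure of the edge).** *Let $h\to\infty$ be integers with $h\le\sqrt n$ and $2h\mid n$, and let $m=n/2+1$. There is an $X$ of rank $h+1$ such that, with probability tending to one, (2) is solvable and every positive solution satisfies*

$$\hat\kappa\le C\,\frac{n\log n}{h}\qquad\text{and}\qquad\lambda_1\{\hat\Sigma\}\ge\tfrac14\log n.$$

The proof is in Appendix D. In these examples $\hat\Delta=O(\log^2n)$, yet the largest eigenvalue diverges. Thus both the linear dependence on $r$ and its saturation at $\sqrt n$ are correct up to logarithmic factors.

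## 3 Beyond comparable Poisson parameters

In this section $X$ is strictly positive, so the true factors exist and the products $u_iv_j$ are unique [12]. Write $x_{\min}=\min X_{ij}$ and $S_{ij}=u_i^2X_{ij}v_j^2$. One always has $S_{ij}\le m$, whereas (4) implies $S_{ij}\asymp1$.

### 3.1 Removing the upper bound

We begin with a deterministic stability estimate. Its constant depends neither on the dimensions nor on the largest entry.

**Lemma 5 (Stability under a lower bound alone).** *Let all entries of the $m\times n$ matrices $A,A'$ be at least $a>0$. Let $(u,v)$ and $(u',v')$ solve (2) with $A$ and $A'$, respectively, in place of $Y$. Then*

$$\max_{i,j}\Big|\log\frac{u_i'v_j'}{u_iv_j}\Big|\le\frac{12}{\sqrt a}\max_{i,j}\Big|\sqrt{A'_{ij}}-\sqrt{A_{ij}}\Big|.$$

The square root stabilizes the Poisson variance, so the lemma applies however large the parameters are.

**Theorem 6 (Unbounded parameter ratios).** *If $x_{\min}\ge64\log n$, then with probability at least $1-2n^{-14}$, (2) is solvable and*

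$$\max_{i,j}\Big|\log\frac{\hat u_i\hat v_j}{u_iv_j}\Big|\le96\sqrt{\frac{\log n}{x_{\min}}}.\tag{6}$$

*If $x_{\min}/\log n\to\infty$ and $\max S_{ij}=o(n/\log^2n)$, then (3) holds, whatever the rank.*

Both results are proved in Appendix E. Theorem 6 contains the case (4). Its condition on $S$ is within a factor $\log^2n$ of the bound that every positive matrix satisfies.

### 3.2 Sparse counts

For small parameters we combine the proof of Theorem 1 with a continuity argument. Let $\widetilde\Delta$ be defined as in (5), with $(u,v)$ in place of $(\hat u,\hat v)$.

**Theorem 7 (Sparse counts with arbitrary row and column magnitudes).** *Suppose that $\min S_{ij}\ge\rho$ for a fixed $\rho>0$ and that $\widetilde\Delta\overset p\to0$. Then (2) is solvable with probability tending to one, $\max_{i,j}|\hat u_i\hat v_j/(u_iv_j)-1|\overset p\to0$, and (3) holds.*

*The hypotheses are satisfied if $X_{ij}=a_ib_jW_{ij}$, where $a,b$ are arbitrary positive vectors, $1\le W_{ij}\le L$ for a fixed $L$, and*

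$$\frac{n\,x_{\min}}{r_*\log n}\longrightarrow\infty.\tag{7}$$

The proof is in Appendix F. Condition (7) holds for any rank once $x_{\min}\gg\log n/\sqrt n$. This covers the full-rank simulations with bounded parameters in [1, Section 3.1], which lie outside (4). For bounded rank, (7) reads $x_{\min}\gg\log n/n$. This scale is optimal: if all $X_{ij}$ equal $\log n/(2n)$, then with probability tending to one $Y$ has a zero column and (2) has no solution.

## 4 Discussion

In the Poisson model, the validity of the MP threshold can be certified from the output of biwhitening, with no prior information about $X$. Estimating the factors from the same data costs a factor $\min\{r,\sqrt n\}$ in the permissible weight of an entry, and this cost is unavoidable up to logarithms.

The results have some limits. Theorem 1 does not assert that (2) is solvable, which is false for general $X$. We have not optimized its constants or the exponent $1/3$, and a gap of order $\log^2n$ remains between Theorem 2 and Proposition 4. That proposition concerns the noise edge and does not show that the rank is overestimated. Under (4), the rate for the factors in [1, Lemma 4] can be better than (6). Finally, we do not treat the other quadratic variance families considered in [1].

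## Appendix A. Notation and auxiliary results

Put $\ell=\log n$. Let $V$ be the disjoint union of the row indices $i$ and the column indices $j$. For $a\in V$, set $d_a=n$ if $a$ is a row and $d_a=m$ if it is a column. An $m\times n$ matrix $H$ acts on $\mathbb R^V$ as $\left(\begin{smallmatrix}0&H\\H^T&0\end{smallmatrix}\right)$. Quotients of vectors are taken entrywise.

A positive vector $z\in\mathbb R^V$ *scales* $H$ if $z_a(Hz)_a=d_a$ for all $a$. Thus (2) says that $z=(\hat u^2,\hat v^2)$ scales $Y$. We call $z$ *$\epsilon$-balanced* if $|z_a(Xz)_a/d_a-1|\le\epsilon$ for all $a$. Define

$$\kappa(z)=\max_{i,j}z_iz_j(1+X_{ij}+\mathcal E_{ij}^2),\qquad A(z)=(\sqrt{z_iz_j}\,\mathcal E_{ij})\in\mathbb R^{m\times n}.$$

For deterministic $|h_{ij}|\le h_*$, Bernstein's inequality for Poisson variables states that

$$\Pr\Big\{\Big|\sum h_{ij}\mathcal E_{ij}\Big|>\Big(2\tau\sum h_{ij}^2X_{ij}\Big)^{1/2}+h_*\tau\Big\}\le2e^{-\tau}.\tag{A.1}$$

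Let $\Omega_0$ be the event that $|\sqrt{Y_{ij}}-\sqrt{X_{ij}}|\le4\sqrt\ell$ for all $i,j$. Chernoff's bound and the inequality $y\log(y/x)-y+x\ge(\sqrt y-\sqrt x)^2$ give $\Pr(\Omega_0)\ge1-2n^{-14}$. On $\Omega_0$,

$$1+X_{ij}+\mathcal E_{ij}^2\le C\ell\,(\min\{X_{ij},Y_{ij}\}+\ell).\tag{A.2}$$

The next lemma provides nets whose size does not depend on the range of the entries of $X$.

**Lemma 8 (Nets).** *Let $I\subset[m]$ and $J\subset[n]$, and let $U\subset\mathbb R^{I\sqcup J}$ be a subspace of dimension at most $k$. Let $\mathcal Z$ be the set of positive $z$ with $1/z\in U$ and $z_iz_j(1+X_{ij})\le K$ on $I\times J$, where $K\le n$. There is a deterministic set $\mathcal N\subset\mathcal Z$ of size at most $n^{Ck}$ such that every $z\in\mathcal Z$ has a representative $z^\circ\in\mathcal N$ with*

$$|z_iz_j-z_i^\circ z_j^\circ|(1+X_{ij})\le n^{-20}\quad\text{on }I\times J.$$

*Proof.* A family of $N$ real polynomials of degree at most two in $k$ variables has at most $(CN)^k$ sign patterns in $\{-,0,+\}^N$ [9]. Apply this to the polynomials $1+X_{ij}-qn^{-20}\zeta_i\zeta_j$ in $\zeta\in U$, for $q=0,\dots,n^{21}$. Choose one $z\in\mathcal Z$ for each pattern attained by $\zeta=1/z$. ∎

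On $\Omega_0$ we have $\mathcal E_{ij}^2\le n^2(1+X_{ij})$. Hence passing to the representative changes $z_iz_j\mathcal E_{ij}$ and $z_iz_j\mathcal E_{ij}^2$ by at most $n^{-18}$, and each entry of $A(z)$ by at most $n^{-9}$.

We use two known results for an $m\times n$ matrix $H$ with independent centered entries.

**Norm bound** [6, Theorem 4.9]. If $|H_{ij}|\le b$, and the row and column sums of the variances are at most $s_1^2$ and $s_2^2$, respectively, then for every integer $p\ge1$,

$$(\mathbb E\|H\|_2^{2p})^{1/(2p)}\le n^{1/(2p)}(s_1+s_2)+C\sqrt p\,n^{1/p}b.\tag{A.3}$$

**MP law** [8, Theorem 8.2], in the form used in [1]. If the variances have row sums $n$ and column sums $m$, and Lindeberg's condition holds uniformly over rows and columns, then $F_{n^{-1}HH^T}\to F_\gamma$ in probability. Lindeberg's condition holds if the row and column sums of $\mathbb EH_{ij}^4$ are uniformly $o(n^2)$.

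**Lemma 9 (Deterministic factors).** *Let $z$ be deterministic and $\epsilon$-balanced, where $0<\epsilon\le1$, and suppose that $z_iz_j(1+X_{ij})\le K$ for all $i,j$. Write $A=A(z)$.*

*(i) For $\tau\ge\ell$,*

$$\Pr\big\{\kappa(z)\le K,\ \ \|A\|_2>(1+C\epsilon)(\sqrt m+\sqrt n)+C\sqrt{K\tau/\epsilon}\big\}\le e^{-\tau}.$$

*(ii) Suppose that $\epsilon\to0$, $K/n\to0$, and $m/n\to\gamma$. For fixed $s>0$ and all large $n$, uniformly over such $z$,*

$$\Pr\{\|F_{n^{-1}AA^T}-F_\gamma\|_\infty>s\}\le e^{-s^2m/2}.$$

*Proof.* (i) Put $p_{ij}=\Pr\{A_{ij}^2>K\}$. If $\sum p_{ij}>\tau$, then independence gives $\Pr\{\kappa(z)\le K\}\le e^{-\tau}$, and we are done.

Otherwise let $A'_{ij}=A_{ij}\mathbf 1\{A_{ij}^2\le K\}$, so that $A'=A$ when $\kappa(z)\le K$. Since $A_{ij}$ is centered with variance at most $K$, Cauchy-Schwarz gives $|\mathbb EA'_{ij}|^2\le Kp_{ij}$. Hence $\|\mathbb EA'\|_2\le\sqrt{K\tau}$. Apply (A.3) to $A'-\mathbb EA'$ with $b=2\sqrt K$, $s_1^2=(1+\epsilon)n$, $s_2^2=(1+\epsilon)m$, and $p=\lceil\tau/\epsilon\rceil$. Here $n^{1/p}\le e^\epsilon$. By Markov's inequality, the norm exceeds $e^\epsilon$ times the bound in (A.3) with probability at most $e^{-2p\epsilon}\le e^{-\tau}$.

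(ii) The numbers $g_a=(1+2\epsilon)d_a-z_a(Xz)_a$ lie in $[\epsilon d_a,3\epsilon d_a]$. Their sums over the rows and over the columns have a common value $g\ge\epsilon mn$. Add to each $A_{ij}$ an independent centered Gaussian of variance $g_ig_j/g\le9\epsilon$, and divide by $\sqrt{1+2\epsilon}$. The resulting variances have row sums $n$ and column sums $m$. Since $\mathbb EA_{ij}^4\le3K\,\mathbb EA_{ij}^2$, the MP law applies to this matrix.

The added matrix has expected squared Frobenius norm $o(n^2)$. By the Hoffman-Wielandt inequality and the continuity of $F_\gamma$, we get $\mathbb E\|F_{n^{-1}AA^T}-F_\gamma\|_\infty\to0$. This holds along every sequence of permitted vectors $z$, and hence uniformly. Replacing one row of $A$ changes this distance by at most $1/m$, so McDiarmid's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 1

Fix a deterministic $K\ge1$ with $\Delta:=Kr_*\ell/n\le c$. For use in Appendix F, we treat the whole segment from $X$ to $Y$. Call $(t,z)$ *admissible* if $t\in[0,1]$, $z$ scales $X+t\mathcal E$, and $\kappa(z)\le K$. For such a pair define

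$$M=tD(z)\mathcal ED(z),\qquad\mu_a=d_a+z_a(Xz)_a,\qquad\|f\|_\mu^2=\sum_a\mu_af_a^2,$$

and write $\mu(B)=\sum_{a\in B}\mu_a$. Since $X+t\mathcal E$ is nonnegative, $|t\mathcal E_{ij}|\le(X+t\mathcal E)_{ij}+X_{ij}$. Therefore

$$\sum_b|M_{ab}|\le\mu_a.\tag{B.1}$$

In this appendix, *with high probability* means on $\Omega_0$, outside a further event of probability at most $n^{-14}$.

### B.1 A uniform bound on $M$

**Lemma 10.** *With high probability, every admissible pair satisfies $|f^TMg|\le\delta\|f\|_\mu\|g\|_\mu$ for all $f,g\in\mathbb R^V$, where $\delta=C(K\ell/n)^{1/4}$.*

*Proof.* Put $\alpha=\sqrt{K\ell/n}$. For nonempty $I\subset[m]$ and $J\subset[n]$, let $k=|I|+|J|$, and take the net of Lemma 8 with $U=\mathbb R^{I\sqcup J}$. There are at most $(2n)^k$ pairs $(I,J)$ with a given $k$. Apply (A.1) to $\sum_{I\times J}z^\circ_iz^\circ_j\mathcal E_{ij}$ with $\tau=Ck\ell$, and take a union bound over all pairs and net points. With high probability, for all admissible pairs and all $I,J$,

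$$|\mathbf 1_I^TM\mathbf 1_J|\le C\sqrt{Kk\ell\,\mu_-}+CKk\ell\le C\alpha\sqrt{\mu_-\mu_+}+C\alpha^2\mu_+.$$

Here $\mu_-$ and $\mu_+$ are the smaller and the larger of $\mu(I)$ and $\mu(J)$. We used $\sum_{I\times J}z_iz_jX_{ij}\le\mu_-$ and $k\le2\mu_+/m$.

By (B.1), the left side is also at most $\mu_-$. Since $\min\{\mu_-,\alpha^2\mu_+\}\le\alpha\sqrt{\mu_-\mu_+}$, we obtain

$$|\mathbf 1_I^TM\mathbf 1_J|\le\min\big\{\mu(I),\ \mu(J),\ C\alpha\sqrt{\mu(I)\mu(J)}\big\}.$$

Let $f\ge0$ be supported on rows and $g\ge0$ on columns, with $\|f\|_\mu=\|g\|_\mu=1$. Put $P(x)=\mu\{f>x\}$ and $Q(y)=\mu\{g>y\}$, so that $\int_0^\infty xP(x)\,dx=\int_0^\infty yQ(y)\,dy=\frac12$. Decomposing into level sets gives

$$|f^TMg|\le\int_0^\infty\!\!\int_0^\infty\min\big\{P(x),\,Q(y),\,C\alpha\sqrt{P(x)Q(y)}\big\}\,dx\,dy.$$

The regions $y\le\alpha x$ and $x\le\alpha y$ contribute at most $\alpha/2$ each. On the remaining region, the inequality $2\sqrt{PQ}\le(x/y)P+(y/x)Q$ bounds the integral by $C\alpha\log(1/\alpha)$. The total is at most $C\sqrt\alpha$. For general $f$ and $g$, split by sign and into row and column parts. ∎

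### B.2 A sparse substitute for $z$

**Lemma 11.** *Suppose that $z>0$, that $z_iz_jX_{ij}\le K$ for all $i,j$, and that $z_a(Xz)_a\ge d_a/2$ on a set $G\subset V$. There is a vector $\xi$ with at most $2r_*$ nonzero coordinates such that, for $a\in G$,*

$$(X\xi)_a>0\qquad\text{and}\qquad\beta_a:=\frac{(Xz)_a}{(X\xi)_a}=1+O(\sqrt\Delta).$$

*If $r\le\sqrt n$, one can take $\beta_a=1$.*

*Proof.* As an operator on $\mathbb R^V$, $X$ has rank $2r$. So $Xz$ is a linear combination of at most $2r$ of its columns, which settles the case $r\le\sqrt n$.

Otherwise, draw $p=\lceil\sqrt n\rceil$ independent uniform indices $b_1,\dots,b_p\in V$, and set $\xi=\frac{|V|}p\sum_kz_{b_k}e_{b_k}$. For $a\in G$, the quantity $z_a(X\xi)_a$ is a sum of independent terms in $[0,2nK/p]$, and its mean is $z_a(Xz)_a\ge m/2$. By Chernoff's bound, its relative error exceeds $\theta\le1$ with probability at most $2e^{-c\theta^2p/K}$. Take $\theta=C\sqrt{K\ell/p}\le C\sqrt\Delta$. A union bound shows that some draw works for all $a\in G$. ∎

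### B.3 Every admissible scaling is balanced

**Proposition 12.** *There is a constant $C_0$ such that, with high probability, $z$ is $C_0\sqrt\Delta$-balanced for every admissible pair $(t,z)$.*

*Proof.* Put $\epsilon=C_0\sqrt\Delta$. The constants $C$ in this proof do not depend on $C_0$. We choose $C_0$ large, and then $c$ small enough that $\epsilon\le1/4$ and $48\delta\le1/2$. Let

$$\Phi(x)=1/\max\{\tfrac12,\min\{x,2\}\}.$$

This function is $4$-Lipschitz and takes values in $[\frac12,2]$.

*Step 1: an event that does not refer to $z$.* For $B,R\subset V$ with $|R|\le2r_*$, let $\mathcal N_{B,R}$ be the net of Lemma 8 on all of $V$, with bound $4K$ and

$$U=\operatorname{span}\big(\{e_a:a\in B\}\cup\{D(d)^{-1}Xe_b:b\in R\}\big).$$

Consider tuples $(B,R,\chi,z^\circ,t^\circ)$ in which $B\ne\emptyset$, $\chi\in\{\pm1\}^B$ is extended by zero, $z^\circ\in\mathcal N_{B,R}$, and $t^\circ\in[0,1]\cap n^{-20}\mathbb Z$. At most $n^{Ckr_*}$ tuples have $|B|=k$.

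For each tuple put

$$G=V\setminus B,\qquad M^\circ=t^\circ D(z^\circ)\mathcal ED(z^\circ),\qquad\mathcal Q=\{f\in[\tfrac12,2]^V:f=1\text{ on }B\}.$$

Define $T^\circ:\mathcal Q\to\mathcal Q$ by

$$T^\circ(f)_a=\Phi\Big(1+d_a^{-1}\sum_{b\in G}M^\circ_{ab}f_b\Big),\qquad a\in G.$$

By Brouwer's theorem, its fixed points form a nonempty compact set. Let $s^\circ$ be the lexicographically smallest one. Then $s^\circ$ depends only on the entries $\mathcal E_{ij}$ with both indices in $G$. These entries have coefficient zero in

$$\chi^TM^\circ s^\circ=\sum_{i,j}t^\circ z_i^\circ z_j^\circ(\chi_is^\circ_j+\chi_js^\circ_i)\,\mathcal E_{ij}.$$

Condition on them and apply (A.1) with $h_*=16K$ and $\tau=Cr_*|B|\ell$. By a union bound, with high probability all tuples satisfy

$$|\chi^TM^\circ s^\circ|\le C\Big(\Delta n|B|\sum_{a\in B}z_a^\circ(Xz^\circ)_a\Big)^{1/2}+C\Delta n|B|.\tag{B.2}$$

Assume (B.2), $\Omega_0$, and the conclusion of Lemma 10. The rest of the proof is deterministic.

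*Step 2: the unbalanced indices.* Let $(t,z)$ be admissible, and put

$$\eta_a=1-z_a(Xz)_a/d_a=(M\mathbf 1)_a/d_a.$$

Suppose that $B=\{a:|\eta_a|>\epsilon\}$ is nonempty. Let $G=V\setminus B$, and let $\chi$ be the sign of $\eta$ on $B$. Since $\mu_a=d_a(2-\eta_a)$, we have $\mu_a\le3d_a$ on $G$ and $\mu_a\le3d_a|\eta_a|/\epsilon$ on $B$. Hence

$$\chi^TM\mathbf 1\ge\epsilon\mu(B)/3.\tag{B.3}$$

Take $\xi$ and $\beta$ from Lemma 11, and let $R$ be the support of $\xi$. Define

$$\bar z_a=\begin{cases}d_a/(X\xi)_a,&a\in G,\\z_a,&a\in B,\end{cases}\qquad s=z/\bar z,\qquad\bar M=tD(\bar z)\mathcal ED(\bar z).\tag{B.4}$$

On $G$ we have $s_a=(1-\eta_a)/\beta_a$. So $s\in\mathcal Q$ and $\kappa(\bar z)\le4K$. Since $\bar M=D(s)^{-1}MD(s)^{-1}$, we have

$$\sum_b|\bar M_{ab}|\le4\mu_a,\qquad|f^T\bar Mg|\le4\delta\|f\|_\mu\|g\|_\mu,\qquad\chi^T\bar Ms=\chi^TM\mathbf 1.\tag{B.5}$$

The scaling equation at $a\in G$ can be written as $1/s_a=\beta_a+(\bar Ms)_a/d_a$. Thus $s$ is a fixed point of the map $T_\beta:\mathcal Q\to\mathcal Q$ given by

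$$T_\beta(f)_a=\Phi\big(\beta_a+(\bar Mf)_a/d_a\big),\qquad a\in G.$$

Let $T_1$ be the same map with $\beta$ replaced by $\mathbf 1$. By duality, (B.5) gives $\|(\bar Mf)/\mu\|_\mu\le4\delta\|f\|_\mu$. As $\mu_a\le3d_a$ on $G$, both maps are $48\delta$-Lipschitz in $\|\cdot\|_\mu$. By the first bound in (B.5), they are also $48$-Lipschitz in $\|\cdot\|_\infty$. Let $s'$ be the unique fixed point of the contraction $T_1$.

*Step 3: removing $\beta$.* We claim that $\|s-s'\|_\infty\le C\sqrt\Delta$. If $r\le\sqrt n$, then $s=s'$. Otherwise $K\ell/n\le n^{-1/2}$, so $\delta\le Cn^{-1/8}$.

Put $f_k=T_1^k(s)$. Then $f_k\to s'$ and $\|f_1-f_0\|_\infty=\|T_1s-T_\beta s\|_\infty\le C\sqrt\Delta$. A vector $f$ supported on $G$ satisfies $\sqrt m\|f\|_\infty\le\|f\|_\mu\le Cn\|f\|_\infty$. The two Lipschitz bounds therefore give

$$\|f_{k+1}-f_k\|_\infty\le C\sqrt\Delta\,\min\{48^k,\ \sqrt n\,(48\delta)^k\}.$$

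Sum over $k$, using the first bound for $k\le3$ and the second for $k\ge4$. This proves the claim. By (B.5),

$$|\chi^T\bar M(s-s')|\le C\sqrt\Delta\,\mu(B).\tag{B.6}$$

*Step 4: removing the entries that meet $B$.* By (B.4), $1/\bar z\in U$. Let $z^\circ\in\mathcal N_{B,R}$ represent $\bar z$, and let $t^\circ$ be a grid point within $n^{-20}$ of $t$. This specifies a tuple from Step 1, and $\bar M-M^\circ$ has entries at most $n^{-17}$ in absolute value.

The arguments of $\Phi$ in $T_1(s^\circ)_a$ and $T^\circ(s^\circ)_a$ differ by $(\bar M\mathbf 1_B)_a/d_a+O(n^{-17})$. Consequently,

$$\|s'-s^\circ\|_\mu\le\|T_1s'-T_1s^\circ\|_\mu+\|T_1s^\circ-T^\circ s^\circ\|_\mu\le\tfrac12\|s'-s^\circ\|_\mu+48\delta\sqrt{\mu(B)}+Cn^{-16}.$$

Thus $\|s'-s^\circ\|_\mu\le C\delta\sqrt{\mu(B)}$. Since $\|\chi\|_\mu=\sqrt{\mu(B)}$ and $\delta^2\le C\sqrt\Delta$, (B.5) yields

$$|\chi^T\bar M(s'-s^\circ)|\le C\sqrt\Delta\,\mu(B).\tag{B.7}$$

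Finally, $n|B|\le C\mu(B)$ and $\sum_{a\in B}z^\circ_a(Xz^\circ)_a\le5\mu(B)$. So (B.2) and the entrywise bound on $\bar M-M^\circ$ give

$$|\chi^T\bar Ms^\circ|\le C\sqrt\Delta\,\mu(B).\tag{B.8}$$

Adding (B.6), (B.7), and (B.8), we get $\chi^TM\mathbf 1=\chi^T\bar Ms\le C\sqrt\Delta\,\mu(B)$. This contradicts (B.3) when $C_0>3C$. ∎

### B.4 Completion of the proof

Let $z$ scale $Y$ with $\kappa(z)\le K$. With high probability, Proposition 12 shows that $z$ is $C_0\sqrt\Delta$-balanced. Apply the construction (B.4) with $B=\emptyset$. It gives $z/\bar z=1+O(\sqrt\Delta)$ in every coordinate.

Let $z^\circ\in\mathcal N_{\emptyset,R}$ represent $\bar z$. Then $z^\circ$ is $C\sqrt\Delta$-balanced and $\kappa(z^\circ)\le5K$. The matrix $A(z)$ is obtained from $A(\bar z)$ by multiplying on both sides by diagonal matrices with diagonal entries $1+O(\sqrt\Delta)$. Hence

$$\sigma_k\{A(z)\}=(1+O(\sqrt\Delta))\,\sigma_k\{A(z^\circ)\}+O(n^{-8})\qquad\text{for all }k.\tag{B.9}$$

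Let $\mathcal N_*$ consist of the $C\sqrt\Delta$-balanced members of $\bigcup_R\mathcal N_{\emptyset,R}$. This set is deterministic and has size at most $n^{Cr_*}$. Apply Lemma 9(i) to each member, with bound $5K$, $\epsilon=\Delta^{1/3}\ge C\sqrt\Delta$, and $\tau=Cr_*\ell$. Since $\sqrt{K\tau/\epsilon}\le C\sqrt n\,\Delta^{1/3}$, a union bound and (B.9) show that, with high probability, every such $z$ satisfies

$$\|A(z)\|_2\le(1+C\Delta^{1/3})(\sqrt m+\sqrt n).$$

Now take a union bound over the $O(\ell)$ values $K=1,2,4,\dots$ with $\Delta\le c$. For a given solution of (2), use the value with $\hat\kappa\le K<2\hat\kappa$. After halving $c$, this proves (a) and (b). ∎

## Appendix C. Proof of Theorem 2

Choose deterministic $K=K_n\ge1$ such that $\Delta=Kr_*\ell/n\to0$ and $\Pr\{\hat\Delta\le\Delta\}\to1$. Then $K=o(n)$ and $\log|\mathcal N_*|\le Cr_*\ell=o(n)$. By Lemma 9(ii) and a union bound, the MP law holds for $A(z^\circ)$ uniformly over $z^\circ\in\mathcal N_*$. Equation (B.9) and the continuity of $F_\gamma$ transfer it to $\hat{\mathcal E}$.

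The MP law implies $\lambda_1\{\hat\Sigma\}\ge(1+\sqrt\gamma)^2-o_p(1)$. Theorem 1(b) gives the matching upper bound. ∎

## Appendix D. Proof of Proposition 4

*Construction.* Put $q=n/h$ and $\Lambda=n^4$. Label one row $0$. Divide the other rows into $h$ sets $I_k$ of size $q/2$, and the columns into $h$ sets $J_k$ of size $q$. Choose distinct $j_k,j_k'\in J_k$. Let $w_j=1$ for the columns $j_k$, and $w_j=\Lambda$ for all other columns. Set

$$X_{ij}=\Lambda w_j\ \ (i\in I_k,\ j\in J_k),\qquad X_{0j_k}=1,\qquad X_{0j_k'}=\Lambda/\ell,$$

and let all other entries be zero. This matrix has rank $h+1$.

Write $N_k=Y_{0j_k}$. With probability tending to one, $\Omega_0$ holds, all $N_k\le\ell$, and at least $h/3$ of the $N_k$ vanish, since $e^{-1}>1/3$. We work on this event. Entries with mean at least $\Lambda/\ell$ then satisfy $Y_{ij}\sim X_{ij}$ and $1+X_{ij}+\mathcal E_{ij}^2\le C\ell X_{ij}$. Here $\sim$ means that the ratio tends to one uniformly.

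*Existence.* A nonnegative matrix can be scaled to given margins if some nonnegative matrix with exactly the same support has those margins [13]. For each $k$, spread mass $q$ over the nonzero entries of row $0$ in $J_k$. Divide the remaining positive demand of each column of $J_k$ equally among the rows of $I_k$. Row $0$ then has sum $hq=n$, and every other row has sum $(qm-q)/(q/2)=n$. So (2) is solvable.

*The factors.* Let $z$ scale $Y$. The margins force row $0$ to place mass exactly $qm-(q/2)n=q$ on each $J_k$. Since $q=o(m)$, the column equations give $z_jw_j\sim c_k$ on $J_k$, where $c_k=m/(\Lambda\sum_{i\in I_k}z_i)$. The forced mass and the row equations then give

$$z_0c_k\sim\frac q{N_k+1/\ell},\qquad z_i\Lambda c_k\sim h\quad(i\in I_k).$$

In particular, $c_k/c_{k'}\le C\ell^2$ for all $k,k'$. We bound $z_iz_j(1+X_{ij}+\mathcal E_{ij}^2)$ in each case:

- On $I_k\times J_k$, it is at most $Ch\ell\le Cq\ell$.
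- At $(0,j_k)$, it is at most $Cq(1+N_k^2)/(N_k+1/\ell)\le Cq\ell$.
- At $(0,j_k')$, it is at most $C(q\ell/\Lambda)\cdot\ell\cdot(\Lambda/\ell)=Cq\ell$.
- Where $X_{ij}=0$, it is at most $Cn\ell^2/\Lambda\le1$.

Hence $\hat\kappa\le Cq\ell$. On the other hand, $N_k=0$ implies $\hat{\mathcal E}_{0j_k}^2\sim q\ell$. So row $0$ of $\hat{\mathcal E}$ has squared norm at least $(1-o(1))n\ell/3$, and $\lambda_1\{\hat\Sigma\}\ge\ell/4$. ∎

## Appendix E. Proofs of Lemma 5 and Theorem 6

*Proof of Lemma 5.* We use the standard interpretation of the linearized scaling equations as an electrical network. Let

$$H_{ij}(t)=\Big((1-t)\sqrt{A_{ij}}+t\sqrt{A'_{ij}}\Big)^2\ge a,\qquad t\in[0,1],$$

and let $z(t)$ scale $H(t)$. Once its scalar ambiguity is fixed, $z(t)$ is smooth by the implicit function theorem, because the linearization is, up to signs, the Laplacian of a connected network.

Fix $t$ and a pair $(i_0,j_0)$. Let $x$ and $y$ be the row and column parts of $z$, each normalized to sum to one. Give the edge $ij$ the conductance $c_{ij}=x_iy_jH_{ij}/a\ge x_iy_j$. Let $\phi$ be the potential of a unit current from $i_0$ to $j_0$, and let $\theta_{ij}=c_{ij}(\phi_i-\phi_j)$ be that current.

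Put $p_i=(\log z_i)'$, $p_j=-(\log z_j)'$, and $h_{ij}=(\log H_{ij})'$, with derivatives taken in $t$. Differentiating the scaling equations shows that $c_{ij}(p_i-p_j+h_{ij})$ has zero row and column sums. Multiplying by $\phi_i-\phi_j$ and summing, we get

$$(\log z_{i_0}z_{j_0})'=\sum\theta_{ij}(p_i-p_j)=-\sum\theta_{ij}h_{ij}=-2\sum\theta_{ij}\frac{\sqrt{A'_{ij}}-\sqrt{A_{ij}}}{\sqrt{H_{ij}}}.$$

Since $u_iv_j=\sqrt{z_iz_j}$, it suffices to prove that

$$\sum|\theta_{ij}|\sqrt{a/H_{ij}}\le12.\tag{E.1}$$

Current crosses the boundary of a set $\{\phi>\lambda\}$ or $\{\phi<\lambda\}$ in one direction only. Hence the sum of $x_iy_j|\phi_i-\phi_j|\le|\theta_{ij}|$ over such a boundary is at most $1$.

Shift $\phi$ so that $0$ is a median of its column values under the weights $y$. The two cuts at $\lambda=0$ give $\sum x_i|\phi_i|\le4$. So the rows with $|\phi_i|\le8$ have $x$-weight at least $1/2$. The cuts $\{\phi>8\}$ and $\{\phi<-8\}$ then give $\sum y_j(|\phi_j|-8)_+\le4$, and hence $\sum y_j|\phi_j|\le12$.

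The increasing function $\psi(s)=s/(1+|s|)$ satisfies

$$|s-s'|\le|\psi(s)-\psi(s')|(1+|s|)(1+|s'|).$$

Since $\theta$ is a unit current and has the sign of $\phi_i-\phi_j$,

$$\sum|\theta_{ij}|\,|\psi(\phi_i)-\psi(\phi_j)|=\psi(\phi_{i_0})-\psi(\phi_{j_0})\le2.$$

Cauchy-Schwarz now gives

$$\sum|\theta_{ij}|\sqrt{\frac a{H_{ij}}}=\sum\sqrt{|\theta_{ij}|\,x_iy_j|\phi_i-\phi_j|}\le\Big(2\sum_ix_i(1+|\phi_i|)\sum_jy_j(1+|\phi_j|)\Big)^{1/2}\le\sqrt{130}.$$

This proves (E.1). ∎

*Proof of Theorem 6.* On $\Omega_0$, all entries of $X$ and $Y$ are at least $x_{\min}/4$. So (2) is solvable, and Lemma 5 gives (6).

For the second statement, let $z^*=(u^2,v^2)$. On $\Omega_0$, (A.2) gives $\kappa(z^*)\le K:=C\ell\max S_{ij}$, and $K\ell=o(n)$ by assumption. Lemma 9 with $\tau=\ell$ and $\epsilon=(K\ell/n)^{1/3}$ gives the MP law and the upper edge bound for $A(z^*)$. The matching lower bound on the edge follows from the MP law. By (6), the singular values of $\hat{\mathcal E}$ and $A(z^*)$ agree up to a uniform factor $1+o(1)$, which proves (3). ∎

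## Appendix F. Proof of Theorem 7

Here constants may also depend on $\rho$ and $L$. Let $z^*=(u^2,v^2)$. Choose deterministic $K\ge1$ such that $\Delta=Kr_*\ell/n\to0$ and $\kappa(z^*)\le K/3$ with probability tending to one. We work on this event and on the event of Proposition 12. Put

$$\epsilon=C_0\sqrt\Delta,\qquad\operatorname{dist}(z)=\max_{i,j}\big|\log\big(z_iz_j/(z_i^*z_j^*)\big)\big|.$$

We claim that, for any $t\in[0,1]$ and any $z$ that scales $X+t\mathcal E$,

$$\operatorname{dist}(z)\le1\quad\Longrightarrow\quad\operatorname{dist}(z)\le C\epsilon.\tag{F.1}$$

If $\operatorname{dist}(z)\le1$, then $(t,z)$ is admissible, so $z$ is $\epsilon$-balanced. We now use the extremal-index argument of Sinkhorn, as in [2, Lemma 9]. Write $f_i=z_i/z_i^*$ and $g_j=z_j/z_j^*$, with averages $\bar f$ and $\bar g$. Since $S\ge\rho$ has unit row and column averages, balance at a row minimizing $f$ and at a column maximizing $g$ gives

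$$1-\epsilon\le f_{\min}g_{\max}\big[1-\rho(1-\bar g/g_{\max})\big],\qquad f_{\min}g_{\max}\big[1+\rho(\bar f/f_{\min}-1)\big]\le1+\epsilon.$$

So $f_{\min}g_{\max}$, $\bar g/g_{\max}$, and $\bar f/f_{\min}$ are all $1+O(\epsilon)$. Exchanging rows and columns gives the same for $\bar f/f_{\max}$ and $\bar g/g_{\min}$. This proves (F.1).

For $t<1$, the matrix $X+t\mathcal E$ is positive. It therefore has a scaling $z(t)$ that is continuous in $t$, normalized so that its first coordinate equals that of $z^*$. Since $z(0)=z^*$ and $C\epsilon<1$, (F.1) implies $\operatorname{dist}(z(t))\le C\epsilon$ for all $t<1$. A subsequential limit as $t\to1$ is positive and scales $Y$.

The logarithms of all scalings of $Y$ are the minimizers of the convex function $\sum Y_{ij}e^{\zeta_i+\zeta_j}-\sum d_a\zeta_a$, so they form a connected set. By (F.1), every scaling of $Y$ then has $\operatorname{dist}(z)\le C\epsilon$. Consequently $\hat\Delta\le\Delta$, and Theorem 2 gives (3).

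It remains to check the hypotheses for $X_{ij}=a_ib_jW_{ij}$. Diagonal scaling preserves cross ratios, so

$$L^{-2}S_{ij'}S_{i'j}\le S_{ij}S_{i'j'}\le L^2S_{ij'}S_{i'j}.$$

Averaging over $i'$ and $j'$ gives $L^{-2}\le S_{ij}\le L^2$. In particular, $z_i^*z_j^*\le L^2/X_{ij}$.

If $X_{ij}<n^{-1/4}$, then $\Pr\{Y_{ij}\ge12\}\le X_{ij}^{12}\le n^{-3}$. So with probability tending to one, all such entries contribute at most $C/x_{\min}$ to $\kappa(z^*)$. By (A.2), the other entries contribute at most $Cn^{1/4}\ell^2$. Hence, with probability tending to one,

$$\widetilde\Delta\le C\frac{r_*\ell}{n\,x_{\min}}+Cn^{-1/4}\ell^3,$$

and the right side tends to zero under (7). ∎
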